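# The worst case of the greedy algorithm for relabeling non-monotone data

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the greedy algorithm that makes a data set monotone by repeatedly performing the label change that most reduces the number of non-monotone pairs. We consider $N$ observations with distinct attribute vectors and $L$ class labels. For every fixed $L\ge2$, the worst-case ratio between the number of labels it changes and the minimum number is $(1+o(1))(\ln N)^{L-1}/(L-1)!$, and four attributes suffice to attain this. If the numbers of labels and attributes are unrestricted, the ratio is polynomial. It never exceeds $\sqrt{2N}$, but on some data sets the algorithm changes all but $2N^{21/22}$ of the labels, although $2N^{21/22}$ changes suffice. Both lower bounds hold for every way of breaking ties.

## 1 Introduction

A labeled data set is monotone if an observation that scores at least as high as another on all attributes never has a lower class label. Real data seldom have this property, and several learning methods require it. One therefore repairs the data first, preferably by changing few labels.

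Daniels and Velikova (2003, 2006) proposed a greedy algorithm for this task. Feelders, Velikova, and Daniels (2006) compared it with an exact network flow algorithm. They gave an example where it makes four changes instead of three, and conjectured from their experiments that it stays close to the minimum. Exact methods have since been developed further (Pijls and Potharst 2014; Stout 2021). The survey of Cano et al. (2019) records that the greedy algorithm is not optimal, but we know of no analysis of how far from optimal it can be.

For two labels the answer is classical. The algorithm then coincides with the maximum degree heuristic for covering the edges of the violation graph, whose ratio is logarithmic (Johnson 1974; Lovász 1975). With more labels it is no longer a covering heuristic, because a label change may create new violations. We ask how the worst case depends on the number of labels. For data with distinct attribute vectors we find the following.

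1. Each additional label costs another logarithmic factor: for fixed $L$ the ratio is asymptotic to $(\ln N)^{L-1}/(L-1)!$, already with four attributes.
2. On general partial orders, $O(\log N)$ labels suffice to make the ratio polynomial in $N$, and $o(\log N)$ labels do not.
3. The ratio is at most $\sqrt{2N}$ for any number of labels.

We borrow two ideas from the analysis of greedy covering: harmonic charging, and Johnson's bad example. The new work lies in controlling the violations that the algorithm creates itself.

Section 2 fixes the notation. The upper bounds are proved in section 3 and the lower bounds in section 4. Section 5 lists what remains open.

## 2 Preliminaries

Throughout we assume that the attribute vectors are distinct, as in the original version of the algorithm. A *data set* is then a partially ordered set of $N$ points with labels $y(v)\in\{1,\dots,L\}$. Every finite partial order is a product order on sufficiently many attributes.

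A *violation* is a pair $u<v$ with $y(u)>y(v)$, and $v$ is its *upper end*. If $v$ were given label $b$, it would take part in
$$f(v,b)=|\{u<v: y(u)>b\}|+|\{w>v: y(w)<b\}|$$
violations. The *degree* of $v$ is $\deg(v)=f(v,y(v))$. We put $I(v,b)=\deg(v)-f(v,b)$, so that for $b<y(v)$
$$I(v,b)=|\{w>v: b\le y(w)<y(v)\}|-|\{u<v: b<y(u)\le y(v)\}|. \tag{1}$$
The *gain* of $v$ is $\max_b I(v,b)$, which is at most $\deg(v)$. A label is *preferred* for $v$ if it attains this maximum and is closest to $y(v)$ among those that do.

As long as there is a violation, the greedy algorithm selects a point of largest gain and gives it a preferred label. We say that the point is *moved*, or more specifically *lowered* or *raised*. A *run* is a complete execution, with ties broken in any way. Reversing both orders exchanges lowering and raising.

Let $\mathrm{opt}(D)$ be the minimum number of label changes that make $D$ monotone. Let $\rho(N,L)$ be the largest ratio of the number of labels changed by a run to $\mathrm{opt}(D)$, over all non-monotone $D$ with at most $N$ points and labels in $\{1,\dots,L\}$.

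Finally, we define
$$\mathrm{lo}(v)=\min_{w\ge v}y(w),\qquad \mathrm{hi}(v)=\max_{u\le v}y(u).$$
A point is in no violation exactly when $\mathrm{lo}(v)=\mathrm{hi}(v)$. The labeling $\mathrm{hi}$ is monotone, so
$$\mathrm{opt}(D)\le\text{the number of points that are upper ends of violations.} \tag{2}$$

## 3 Two upper bounds

### 3.1 The moves of the greedy algorithm

To see how violations are created, take a point $x$ with label 3. Put a point $z$ with label 2 below it. Above it, put five incomparable points: $w_1,w_2$ with label 1 and $p_1,p_2,p_3$ with label 2.

| | $x$ | $z$ | $w_i$ | $p_i$ |
|---|---|---|---|---|
| $f(\cdot,1)$ | 1 | 0 | 2 | 2 |
| $f(\cdot,2)$ | 2 | 2 | 1 | 1 |
| $f(\cdot,3)$ | 5 | 5 | 0 | 0 |
| gain | 4 | 2 | 2 | 1 |

The algorithm lowers $x$ to 1, which makes $(z,x)$ a violation. It nevertheless always terminates (Daniels and Velikova 2003). We need the following more precise statements.

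**Lemma 1.** *Let $g$ be the largest gain. If $\mathrm{lo}(v)<a$, then at most $g$ points below $v$ have label $a$. In particular, $g\ge1$ if there is a violation.*

*Proof.* Let $w$ be maximal among the points $w\ge v$ with $y(w)<a$. Raising $w$ to $a$ creates no violation. It removes one for each point with label $a$ below $v$. ∎

**Lemma 2.** *If the algorithm lowers $v$ from $a$ to $b$, then all points below $v$ have labels less than $a$, and some point above $v$ has label $b$.*

*Proof.* Suppose the first claim fails, and let $u<v$ be minimal with $y(u)\ge a$. We compare $I(u,b)$ and $I(v,b)$ using (1). Every point counted in the first term for $v$ is also counted in the first term for $u$. By minimality, every point counted in the second term for $u$ is also counted in the second term for $v$. If $y(u)>a$, the first term for $u$ additionally counts $v$. If $y(u)=a$, the second term for $v$ additionally counts $u$. Hence $I(u,b)>I(v,b)$, a contradiction.

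If the second claim fails, then $f(v,b+1)\le f(v,b)$, so $b$ is not preferred. ∎

Thus lowering $v$ from $a$ changes no value of $\mathrm{lo}$, increases no value of $\mathrm{hi}$, and results in $\mathrm{hi}(v)<a$. By symmetry we conclude:

- The intervals $[\mathrm{lo}(v),\mathrm{hi}(v)]$ can only shrink during a run.
- A point that is in no violation is never moved afterwards.
- A point whose first move is a lowering (raising) stays below (above) its original label. So the labels changed by a run are exactly those of the moved points.

### 3.2 Counting the label changes

Define $W_0(q)=1$ and $W_j(q)=\sum_{i=1}^q W_{j-1}(i)/i$. Then $W_1(q)$ is the harmonic number $H_q$. By induction on $j$, the quotient $W_j(q)/q$ is non-increasing in $q$, since for $j\ge1$ it is the running average of a non-increasing sequence.

**Theorem 1.** *Let $D$ have distinct attribute vectors, and let $k=\mathrm{opt}(D)\ge1$. The number $G$ of labels changed by any run satisfies*
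$$G\le 2k^2\qquad\text{and}\qquad \frac Gk\le 1+W_{L-1}(k)+2\sum_{j=1}^{L-2}\binom{L-1}{j}W_j(k).$$

*Proof.* In this proof $y$ denotes the original labeling. Let $y^*$ be an optimal relabeling, and put $C^+=\{v:y^*(v)>y(v)\}$, $C^-=\{v:y^*(v)<y(v)\}$ and $C=C^+\cup C^-$. Let $g_t$ be the largest gain at iteration $t$.

We may assume that some point outside $C$ is moved. Let $t_0$ be the first iteration at which this happens. Just before it, all points outside $C$ carry their labels in $y^*$. Every violation therefore has an end in $C$, and so $g_{t_0}\le k$.

At that moment each $x\in C$ has $f(x,y^*(x))\le k-1$, and hence degree at most $2k-1$. So at most $k(2k-1)$ points outside $C$ are in a violation, and only these can still be moved. This gives $G\le2k^2$.

For the second bound, let $Z$ be the set of points outside $C$ whose first move is a lowering. For $z\in Z$, let $t(z)$ be the iteration of that move, and put
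$$\gamma(z)=\min_{t\le t(z)}g_t\le k.$$
Call $x$ a *parent* of $z$, and $z$ a *child* of $x$, if $x>z$ and the label of $x$ just before iteration $t(z)$ is less than $y(z)$. By (1), $z$ has at least $\gamma(z)$ parents. We use two facts.

(a) *A parent $x$ of $z$ either lies in $C^+$, or has $y(x)>y(z)$ and was first moved, downwards, before $t(z)$.*

If $y(x)<y(z)$, then $y^*(x)\ge y^*(z)=y(z)>y(x)$, so $x\in C^+$. Otherwise $x$ is below its original label at iteration $t(z)$, so its first move was an earlier lowering. At that time $z$ still had label $y(z)$, and Lemma 2 gives $y(z)<y(x)$.

(b) *List the children of $x$ with a given original label $a$ as $c_1,c_2,\dots$, in decreasing order of $t(\cdot)$. Then $\gamma(c_i)\ge i$.*

Just before any iteration $t\le t(c_i)$, the points $c_1,\dots,c_i$ have label $a$. Also $\mathrm{lo}(x)<a$ at that time, because this holds at iteration $t(c_i)$ and $\mathrm{lo}(x)$ never decreases. Lemma 1 gives $g_t\ge i$.

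Now give one unit of charge to each point of $Z$. In decreasing order of $t(\cdot)$, let each point of $Z$ divide all the charge it holds equally among its parents. By (a), all charge ends up in $C$. It travels along chains $x,z_1,\dots,z_j$ in which $x\in C$, each $z_i$ is a child of its predecessor, and
$$L\ge y(z_1)>\dots>y(z_j)\ge2,\qquad k\ge\gamma(z_1)\ge\dots\ge\gamma(z_j).$$
The part of the unit of $z_j$ that follows this chain is at most $\prod_i 1/\gamma(z_i)$. We call this product the weight of the chain.

Fix a point $x\in C\cup Z$, an integer $q\ge1$, and labels $a_1>\dots>a_j$. We claim that the chains of children starting at $x$ with these labels and with $\gamma(z_1)\le q$ have total weight at most $W_j(q)$. For $j=0$ this is trivial. For $j\ge1$, list the children of $x$ with label $a_1$ as in (b). By induction, the total weight is at most
$$\sum_{i:\ \gamma(c_i)\le q}\frac{W_{j-1}(\gamma(c_i))}{\gamma(c_i)}\le\sum_{i=1}^q\frac{W_{j-1}(i)}{i}=W_j(q).$$

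There are $\binom{L-1}{j}$ label sequences of length $j$. If $j=L-1$, then $y(z_1)=L$, so the chain starts in $C^+$ by (a). Therefore
$$|Z|\le|C^+|\,W_{L-1}(k)+k\sum_{j=1}^{L-2}\binom{L-1}{j}W_j(k).$$
The points outside $C$ whose first move is a raising satisfy the same bound with $C^-$ in place of $C^+$. Adding the two bounds and the $k$ points of $C$ proves the theorem. ∎

**Corollary.** *We have $\rho(N,L)\le\sqrt{2N}$ for all $L$. For fixed $L\ge 2$,*
$$\rho(N,L)\le\frac{(\ln N)^{L-1}}{(L-1)!}+O\big((\ln N)^{L-2}\big).$$
*If $L=o(\log N)$, then $\rho(N,L)\le N^{o(1)}$.*

*Proof.* The first claim follows from $G/k\le\min(2k,N/k)$. For the others, note that
$$\sum_jW_j(k)\theta^j=\prod_{i=1}^k\Big(1-\frac\theta i\Big)^{-1}=\exp\Big(\sum_{r\ge1}\frac{\theta^r}{r}\sum_{i=1}^ki^{-r}\Big).$$
This series is dominated coefficient by coefficient by $(1-\theta)^{-H_k}$. So $W_j(k)\le(H_k+j)^j/j!$, and the second claim follows from $H_k\le1+\ln N$.

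For $0<\theta<1$ we also get $W_j(k)\le\theta^{-j}(1-\theta)^{-H_k}$, and hence $G/k\le2(1+1/\theta)^{L-1}(1-\theta)^{-H_k}$. Taking $\theta$ to be an arbitrarily small constant gives the third claim. ∎

## 4 Two families of hard data sets

Call a point *forced* if every run moves it. Both families are built by an operation that keeps forced points forced, while replacing many upper ends of violations by fewer.

### 4.1 Lifting a data set

**Lemma 3.** *Let $v$ be a point of a data set $E$, and extend $E$ by further points or comparabilities. Suppose that all points newly above $v$ have labels at least $\mathrm{hi}(v)$, and all points newly below $v$ have labels at most $\mathrm{lo}(v)$. Then the gain and the preferred labels of $v$ do not change.*

*Proof.* The interval $[\mathrm{lo}(v),\mathrm{hi}(v)]$ is unchanged, and so is $f(v,\cdot)$ on it. A label outside the interval is never better than the nearest endpoint. ∎

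The next device is Johnson's example. A *row* is a list of $K$ new, incomparable points, called *pushers*. To *hang* a set of points under the row, we assign to each of these points $x$ an interval of $d(x)\ge2$ consecutive pushers, with intervals of equal length disjoint. We then place $x$, and everything below $x$, below those pushers. Since a pusher lies in at most one interval of each length:

$(*)$ If a pusher lies in all intervals of a nonempty subcollection, their number is less than their maximum length.

For integers $1\le u<v\le K$, the number of intervals available with lengths in $(u,v]$ is
$$\sum_{d=u+1}^{v}\lfloor K/d\rfloor\ge K\ln\frac{v+1}{u+1}-K\ge K\Big(\ln\frac vu-2\Big). \tag{3}$$

Suppose isolated points with label 2 are hung under rows with label 1. As long as no pusher has moved, an unmoved hung point $x$ has gain $d(x)$. By $(*)$ no pusher is ever selected, so all hung points are forced.

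We now define the operation. The *shadow* of a set of maximal points is the set of points that are in a violation with one of them. Let $D$ have labels at most $M$, and be divided into *parts* with no comparabilities between different parts. Let $B_1,B_2,\dots$ be disjoint sets of maximal points, called *batches*. Each $B_j$ lies within one part, and its points have a common label $b_j<M$. Write $S_j$ for the shadow of $B_j$, and $B=\bigcup_jB_j$. The *lift* $D'$ is obtained in two steps.

1. For each $j$, add $a_j$ new maximal points with label $b_j$, called *anchors*. They lie above $B_j$ and everything below $B_j$. Call the result $D^\circ$.
2. Give all points of $B$ the label $M+1$, and hang them under new rows of pushers with label $M$.

**Lemma 4.** *Suppose that for every part $E$ and every batch $B_j\subseteq E$:*

- *(i) $a_j>\deg_D(x)$ for all $x\in B_j$;*
- *(ii) $|S_j|>\deg_{D^\circ}(v)$ for all $v\in E$;*
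- *(iii) $d(x)>|S_j|+|B_j|$ for all $x\in B\cap E$.*

*Then all points of $B$, and all forced points of $D$, are forced in $D'$.*

*Proof.* Follow a run on $D'$ up to the first move of a pusher, if there is one. We show that the moves within a part $E$ and its anchors fall into three phases.

*Phase 1 lasts while some $x\in B\cap E$ is unmoved.* Such a point has gain at least $I(x,M)=d(x)$. Assume inductively that the earlier moves of this phase only returned points of $B$ to their labels in $D$. Then an anchor of $B_j$ has degree at most $|S_j|+|B_j|$. Any point of $E$, other than an unmoved point of $B$, has degree at most its degree in $D^\circ$. By (ii) and (iii), the next point moved here is an unmoved point $x$ of some batch $B_j$.

For this point, $f(x,b_j)=\deg_D(x)<a_j\le f(x,b)$ for all $b>b_j$. Also $f(x,b)\ge f(x,b_j)$ for $b<b_j$. So $x$ returns to label $b_j$.

*Phase 2 lasts while some anchor of the part is unmoved.* The labels in $E$ are now those of $D$. An unmoved anchor of $B_j$ has gain $|S_j|$, so by (ii) no point of $E$ moves. Each anchor is raised to the largest label in $S_j$, after which it is in no violation and never moves again.

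*Phase 3 consists of the remaining moves.* Every anchor or pusher above a point $v\in E$ has label at least $\mathrm{hi}(v)$, and this remains so because $\mathrm{hi}(v)$ cannot increase. By Lemma 3, the moves in $E$ are moves of the greedy algorithm on $E$ alone.

In all three phases, the only points with label $M+1$ are the unmoved points of $B$. The degree of a pusher is the number of such points below it. If this number is positive, then by $(*)$ it is less than the gain of one of them. Hence no pusher ever moves, and phase 3 is a complete run on $E$.

Finally, a forced point of $D$ is forced in its own part. Indeed, any runs on the parts can be merged into a run on $D$, by always advancing a part with the largest gain. ∎

### 4.2 A fixed number of labels

**Theorem 2.** *For fixed $L\ge2$ and $N\to\infty$,*
$$\rho(N,L)=(1+o(1))\frac{(\ln N)^{L-1}}{(L-1)!}.$$
*The lower bound holds for every run on suitable data sets with four attributes.*

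*Proof.* The upper bound is in the corollary. For the lower bound, let $R$ be a large integer, and put
$$m=2^R,\qquad h=\lfloor\ln m\rfloor-2,\qquad K_\ell(r)=m^{r+3\ell}.$$

*Construction.* For $2\le\ell\le L$ and $0\le r\le R$ we build a data set $D_\ell(r)$ with labels at most $\ell$. It has a *top row* of $K=K_\ell(r)$ pushers with label $\ell-1$. For each $s=0,\dots,r$, we use (3) to choose $hK$ intervals in this row with lengths in $(K_\ell(s)/m,\,K_\ell(s)]$. These ranges of lengths are disjoint.

If $\ell=2$, we hang an isolated point with label 2 under each interval.

If $\ell\ge3$, then for each $s$ we write $\kappa=K_{\ell-1}(s)$ and take $hK/(m\kappa)$ parts. Each part consists of $m$ mutually incomparable copies of $D_{\ell-1}(s)$. The $m$ top rows of a part form one batch, which receives $\kappa$ anchors. We let $D_\ell(r)$ be the lift of the union of all parts, with $M=\ell-1$. The $hK$ batch points belonging to $s$ are hung under the intervals chosen for $s$.

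*The conditions of Lemma 4.* Put $\nu_1=1$ and $\nu_\ell=\max_r|D_\ell(r)|/K_\ell(r)$. Then
$$\nu_\ell\le1+h(R+1)(\nu_{\ell-1}+1/m)\le3h(R+1)\nu_{\ell-1}.$$
So every $\nu_\ell$ is at most $\nu=(3h(R+1))^{L-1}$, and $\nu=o(m)$.

Condition (i) holds because a pusher in a top row of length $\kappa$ has degree less than $\kappa$. Condition (ii) holds for large $R$, because $|S_j|\ge m\kappa$, whereas the points of the part have degree at most $(\nu+1)\kappa$ in $D^\circ$. Condition (iii) holds because the part has at most $m\nu\kappa<m^2\kappa=K_\ell(s)/m$ points.

*The ratio.* Let *level 1* consist of the hung points of all copies of the sets $D_2(\cdot)$. By Lemma 4 these points are forced. By induction, $D_\ell(r)$ contains
$$K_\ell(r)\,h^{\ell-1}\binom{r+\ell-1}{\ell-1}$$
of them, since $\sum_{s=0}^r\binom{s+\ell-2}{\ell-2}=\binom{r+\ell-1}{\ell-1}$.

Now take $D=D_L(R)$, with $N$ points and $K=K_L(R)$. Every upper end of a violation is in the top row or is an anchor from one of the lifts. The batches are disjoint, so there are at most $N/m\le\nu K/m$ anchors. By (2), $\mathrm{opt}(D)\le(1+o(1))K$. Every run therefore has ratio at least $(1-o(1))(hR)^{L-1}/(L-1)!$.

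Since $K\le N\le\nu K$, we have $\ln N\sim R^2\ln2\sim hR$. Consecutive values of $R$ give asymptotically equal values of $\ln N$, so the bound holds for all large $N$.

*Four attributes.* For $\ell\ge2$, let *level $\ell$* consist of the top rows of all copies of the sets $D_\ell(\cdot)$, together with the anchors added for these rows. Labels on level $\ell$ lie between $\ell-1$ and $\ell+1$, and levels do not decrease along the order. So $[\mathrm{lo}(v),\mathrm{hi}(v)]\subseteq[\ell-1,\ell+1]$ on level $\ell$ throughout every run.

Add the comparability $u<v$ whenever $v$ is at least two levels higher than $u$. The result is a partial order with the same violations, and by Lemma 3 it has the same runs. We embed this order in $\mathbb R^4$.

On each level, number the points other than anchors $1,2,\dots$, so that each row (in its own order) and each batch is consecutive. Let $T=(2N+2,2N+2)$. A point of level $\ell$ receives two vectors in $\mathbb R^2$:

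| point | $\alpha$ | $\beta$ |
|---|---|---|
| number $i$, hung under $[p,q]$ | $\ell T+(i,-i)$ | $(\ell+1)T+(p,-q)$ |
| anchor of the batch $[p,q]$ | $\ell T+(q+\theta,\,1-\theta-p)$ | $(\ell+1)T+(N+1,N+1)$ |

Here different anchors get different values $\theta\in(0,1)$, and on level $L$ we take $p=q=1$. The attribute vector is $(\alpha,\beta)$ for even $\ell$ and $(\beta,\alpha)$ for odd $\ell$. There are three cases to check.

- If two levels differ by at least two, the multiples of $T$ put the lower level entirely below the higher one.
- Within one level, $\alpha$ makes any two numbered points incomparable, and likewise any two anchors. Point $i$ is below an anchor of $[p,q]$ exactly when $p\le i\le q$, and is never above it.
- Let $u$ be on level $\ell$ and $v$ on level $\ell+1$. Then $\alpha(u)<\beta(v)$, so the points are comparable exactly when $\beta(u)\le\alpha(v)$. This fails if $u$ is an anchor. Otherwise it says that the interval of $u$ contains $v$ or, if $v$ is an anchor, meets its batch.

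These are exactly the required comparabilities. ∎

### 4.3 A growing number of labels

In section 4.2 the anchors are never lifted, so they must be very few from the start. To obtain a polynomial ratio we lift the anchors as well, after waiting times that double.

**Theorem 3.** *For every $n\ge1$ there is a data set on a partial order, with $n+1$ labels and $2^{22n+17}\le N\le2^{22n+18}$ points, such that $\mathrm{opt}\le2N^{21/22}$ and every run changes at least $N-2N^{21/22}$ labels.*

*Proof.* Put $\Delta_s=2^{17s}$. We build data sets $D_1,\dots,D_n$ in stages. The points of $D_s$ are partitioned into sets $Z_1,\dots,Z_s$ and $F_1,\dots,F_s$. The points of $Z_i$ have label $i+1$. The points of $F_i$ are maximal and have label $i$, and every upper end of a violation lies in some $F_i$.

Each $F_i$ is divided into *cells* of equal size with disjoint shadows. These shadows cover $Z_i$, and each contains the same number $w_i$ of points of $Z_i$. The set $F_i$ and the number $w_i$ may change from stage to stage, but $Z_i$ does not.

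*Construction.* At stage 1, $Z_1$ is a set of $2^{5n}\Delta_{n+1}$ isolated points.

At stage $s\ge2$ we lift $D_{s-1}$, regarded as a single part, with $M=s$. We *renew* each $F_i$ for which $s-i\in\{1,2,4,8,\dots\}$, as follows. Its cells are grouped into batches of $\Delta_s/w_i$ cells, and each batch receives $2w_i$ anchors. The anchors of one batch form a cell of the new $F_i$, so $w_i$ becomes $\Delta_s$. The union of all batches of this stage is $Z_s$.

At every stage $s\ge1$, we divide $Z_s$ into groups of $\Delta_{s+1}/32$ points. Each group is hung under its own row of $\Delta_{s+1}/128=2^{10}\Delta_s$ pushers with label $s$, using lengths in $(2\Delta_s,2^{10}\Delta_s]$. This is possible by (3), since $\ln512-2>4$. These rows are the cells of $F_s$, and $w_s=\Delta_{s+1}/32$.

The shadow of a new row is its group. The shadow of the anchors of a batch $B_j$ is $S_j\cup B_j$. All other shadows are unchanged. So the stated structure is maintained. Moreover, every point lies in the shadows of at most two cells: it enters at most two when it joins some $Z_s$, and a renewal only replaces one by another.

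*Sizes.* In $D_{i+t}$ we have $|F_i|=\varphi(t)|Z_i|$, where
$$\varphi(0)=\tfrac14,\qquad\varphi(1)=\tfrac1{16},\qquad\varphi(t)=2^{\,1-17\cdot2^{j-1}}\quad(2^j\le t<2^{j+1},\ j\ge1).$$
In all cases $\varphi(t)\le4^{-t-1}$. For $s\ge2$,
$$|Z_s|=\sum_{j\ge0:\ 2^j<s}\varphi(2^j-1)\,|Z_{s-2^j}|.$$
Each number $2^{5\cdot2^j}\varphi(2^j-1)$ is an integer. By induction, $|Z_s|$ is therefore a multiple of $2^{5(n-s+1)}\Delta_{n+1}$, and all the divisions into groups and batches are exact.

A cell of $F_i$ and its shadow together contain at most
$$w_i\big(1+\varphi(0)+\varphi(1)+\varphi(2)+\varphi(4)+\cdots\big)<2w_i \tag{4}$$
points.

*The conditions of Lemma 4.* At the start of stage $s$, all $w_i$ are at most $\Delta_s/32$. Condition (i) follows from (4).

For (ii), note that $|S_j|\ge\Delta_s$. In $D^\circ$, a point of an old cell has degree less than $\Delta_s/16$. Any other old point lies in at most two old shadows. Each of these accounts for fewer than $2w_i$ violations with a cell, and at most $2w_i$ with anchors. The degree of such a point is thus less than $\Delta_s/4$.

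For (iii), (4) gives $|S_j|+|B_j|<2\Delta_s<d(x)$.

It follows that all points of $Z_1,\dots,Z_n$ are forced in $D_n$.

*The ratio.* Let $A_s=\sum_i|F_i|$, computed in $D_s$. Then $|Z_{s+1}|\le A_s$ for $s<n$, and
$$A_s\le\sum_{i=1}^s4^{-(s+1-i)}|Z_i|.$$
Induction gives $|Z_s|\le2^{1-s}|Z_1|$ and $A_s\le2^{-s}|Z_1|$. Hence $|Z_1|\le N\le2|Z_1|$, where $|Z_1|=2^{22n+17}$. Consequently
$$A_n\le2^{-n}N\le2N^{21/22}.$$
By (2), $\mathrm{opt}(D_n)\le A_n$, while the other $N-A_n$ points are forced. ∎

## 5 Conclusions

For distinct attribute vectors and a fixed number $L$ of labels, the worst-case ratio of the greedy algorithm is asymptotic to $(\ln N)^{L-1}/(L-1)!$. With unrestricted labels and attributes it lies between $\Omega(N^{1/22})$ and $\sqrt{2N}$. The near-optimality observed by Feelders, Velikova, and Daniels (2006) therefore does not extend to all data sets. Our examples are large and artificial, so they do not contradict their findings on typical data.

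We have not determined the exponent in the polynomial case, or the worst case for two or three attributes. The lower bounds also apply to the generalized algorithm that allows repeated attribute vectors, since it agrees with the original one on our examples. Whether the upper bounds extend to it is open.
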